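# On the Limit of Server Momentum under Unpredictable Local Computing

Claude

*Autonomous unpublished manuscript*

## Abstract

Server momentum is a standard way to speed up Federated Averaging (FedAvg), including in systems where each client decides how much to compute. We determine how much acceleration such a system can support. Consider smooth, strongly convex clients with condition number $\kappa$ and a shared minimizer. In each round, an arbitrary fraction $p$ of them departs from the planned number of local steps. We prove that every deterministic server optimizer acting on the aggregated update needs $\widetilde\Omega(\sqrt\kappa+\sqrt p\,\kappa)$ rounds. Nesterov server momentum with $1-\beta\asymp\sqrt p+\kappa^{-1/2}$ attains this bound up to logarithmic factors, provided the planned local steps cause little drift. In particular, if any fixed fraction of the clients may take one extra local step, no such optimizer is polynomially faster than plain averaging. The same instances admit full acceleration once the step counts stop changing.

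## 1 Introduction

FedAvg (McMahan et al. 2017) alternates local gradient steps on the clients with averaging on the server. Treating the averaged update as a gradient lets the server run any optimizer (Reddi et al. 2021), and momentum is a common choice (Hsu, Qi, and Brown 2019).

Real clients do not all finish the work planned for them. Sun, Wu, Huang, and Zhang (2024) therefore introduced Autonomous FedGM. Client $i$ chooses its own number $K_{t,i}$ of local steps in round $t$ and normalizes its update by that number. The server then applies a general, stagewise momentum rule. Their experiments favor momentum, but their guarantee has the same order with or without it. Whether momentum can accelerate in this setting is not settled by the existing theory, for three reasons.

(1) Accelerated guarantees use fixed local work. They cover quadratic clients, conservative update maps, or identical data (Charles and Konečný 2021; Charles and Rush 2022; Khaled et al. 2025).

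(2) The known obstruction for autonomous clients concerns bias. It is an error floor proportional to gradient dissimilarity (Yang et al. 2022), and it says nothing about speed when the clients share a minimizer.

(3) Classical fragility results do not transfer. They either examine particular momentum methods (Lessard, Recht, and Packard 2016) or let the oracle return subgradients of a nonsmooth function (Devolder, Glineur, and Nesterov 2014). Here every message comes from exact gradient descent on a smooth loss.

We answer the question for all deterministic server optimizers at once. Our contributions are the following.

- **A limit on acceleration.** If a fraction $p$ of the clients may change their step count in each round, $\widetilde\Omega(\sqrt\kappa+\sqrt p\,\kappa)$ rounds are necessary. This holds with full participation, no delay, no noise, and only two possible counts.
- **A matching momentum rule.** Single-stage FedGM with $\nu=\beta$ attains this order up to a local-drift term, without knowing which clients deviate. In the regime where the bounds match, more buffers, stages, or adaptivity gain at most logarithmic factors.
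- **A new lower-bound construction.** Rescaling the gradients of fixed smooth convex functions by factors in $[1-\rho,1+\rho]$ destroys Nesterov acceleration for every fixed $\rho>0$.

Section 2 reviews the setting. Section 3 gives the convergence result, Section 4 gives the lower bound, and Section 5 concludes. Related work and all proofs are in the Appendix.

## 2 Background: FedOPT and Autonomous FedGM

The goal is to minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. In round $t=0,1,\dots$ the server broadcasts $x_t$. Client $i$ starts at $x^0=x_t$, takes $k=K_{t,i}$ steps $x^{j+1}=x^j-\eta_l\nabla f_i(x^j)$, and sends
$$\Delta_t^i=(x_t-x^k)/k .$$
We allow $K_{t,i}=0$, which means that the client is absent and $\Delta_t^i=0$. The server receives $\Delta_t=\frac1n\sum_i\Delta_t^i$ and the histogram of the counts.

A **server optimizer** is any deterministic rule that computes $x_{t+1}\in\mathbb R^d$ from everything received so far. It may know the horizon and all the constants below, and its memory and computation are unrestricted. Examples are FedAdam and every stagewise schedule of FedGM, which is the quasi-hyperbolic rule (Ma and Yarats 2019)
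$$d_{t+1}=(1-\beta)\Delta_t+\beta d_t,\qquad x_{t+1}=x_t-\eta\big[(1-\nu)\Delta_t+\nu d_{t+1}\big],\qquad d_0=0 .$$

Let $K\ge1$ be the planned count. A client is **regular** in round $t$ if $K_{t,i}=K$, and **irregular** otherwise. A schedule is **$p$-irregular** if every round has at most $pn$ irregular clients. Their identities may change arbitrarily. Throughout, $0<p\le 1/4$.

## 3 FedGM with Irregular Clients and Convergence

**Assumption 1 (Smoothness and Strong Convexity).** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu\ge4$.

**Assumption 2 (Shared Minimizer).** All $f_i$ are minimized at the same point $x^*$.

**Assumption 3 (Local Learning Rate).** $0<\eta_lL\le1$ and $\delta\triangleq\eta_lL(K-1)\le1/8$.

Assumption 2 removes the error floor, so only speed is at stake. It also makes the lower bound stronger. Assumption 3 follows from the condition $\eta_l\le1/(8KL)$ of Sun et al. (2024).

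As a baseline, plain averaging $x_{t+1}=x_t-\Delta_t$ contracts the distance to $x^*$ by a factor of at most $1-\eta_l\mu/2$ per round. Indeed, $x_t-\Delta_t^i$ is never farther from $x^*$ than $x_t$, and for a regular client the distance shrinks by a factor of at most $1-\frac78\eta_l\mu$. For fixed $\eta_lL$, this gives $O(\kappa\log(1/\varepsilon))$ rounds.

**Theorem 3.1.** *Let Assumptions 1–3 hold, and put $\theta=\max\{\sqrt p,\ 24\delta^2,\ \kappa^{-1/2}\}$. Run FedGM with*
$$\beta=\nu=1-\theta,\qquad \eta=\frac1{640\,\theta L\eta_l}.$$
*For every $p$-irregular schedule and every $T$,*
$$\|x_T-x^*\|^2\le\kappa\Big(1+\frac1{7680\,\theta\kappa}\Big)^{-T}\|x_0-x^*\|^2 .$$

**Corollary 3.2 (Convergence Rate).** *FedGM reduces the squared distance by a factor $\varepsilon$ within*
$$O\Big(\big(\sqrt\kappa+(\sqrt p+\delta^2)\kappa\big)\log(\kappa/\varepsilon)\Big)$$
*rounds. No bound on the irregular clients' counts is needed.*

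**Remark 3.3 (Why Does Momentum Still Help?).** Nesterov's potential contains the value of one fixed objective. Here a client may be absent for a long time and return with a large loss. Our potential weights each client's loss by a moving average of its recent regularity. The total mismatch in these weights is $O(p)$ in every round, and friction $1-\beta\asymp\sqrt p$ absorbs it. The weights occur only in the proof.

## 4 The Limit of Momentum with System Heterogeneity

### 4.1 Lower Bound

Fix a second count $K'\ge0$ with $K'\ne K$. Define
$$\chi=\begin{cases}\min\{1,\ \eta_lL|K'-K|\},&K'\ge1,\\ 1,&K'=0,\end{cases}\qquad \mathcal L=\big(16\log_2(2\kappa)\big)^{29+4\log_2(1/\chi)} .$$
For fixed $\chi$, the factor $\mathcal L$ is polylogarithmic in $\kappa$.

**Theorem 4.1.** *There is a universal $c>0$ with the following property. Let $\kappa\ge4$ and Assumption 3 hold, let $d\ge2\kappa$, and let $n\ge\kappa^2$ be even. Take any server optimizer and any*
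$$T\le c\Big(\sqrt\kappa+\frac{\sqrt p\,\kappa}{\mathcal L}\Big).$$
*There are clients satisfying Assumptions 1–2 and a $p$-irregular schedule with $K_{t,i}\in\{K,K'\}$ such that*
$$\|x_T-x^*\|^2\ge\tfrac12\|x_0-x^*\|^2>0 .$$
*The histogram of the counts is the same in every round.*

Combining the two theorems gives the next two statements. In both, the target is to reduce the squared distance by a fixed factor $\varepsilon<1/2$, in the worst case over $n$ and $d$.

**Corollary 4.2 (Optimal Number of Rounds).** *Suppose $\delta^2\le\sqrt p+\kappa^{-1/2}$, which always holds when $K=1$. The minimax number of rounds over $p$-irregular schedules is*
$$\widetilde\Theta\big(\sqrt\kappa+\sqrt p\,\kappa\big).$$
*This remains true if the only permitted deviation is absence. It also remains true if $K=1$, $\eta_lL$ is fixed, and the only permitted deviation is a second step.*

**Corollary 4.3 (One Extra Step Removes Acceleration).** *Fix any $p$, $K$, and $\eta_lL$ as above. If every client takes either $K$ or $K+1$ steps, the minimax number of rounds over $p$-irregular schedules is $\widetilde\Theta(\kappa)$. Plain averaging attains this order.*

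Telling the server who deviated does not remove the obstruction.

**Proposition 4.4.** *For a suitable larger $n$, Theorem 4.1 also holds for servers that learn every $K_{t,i}$ after round $t$. The only other changes are the constant $c$ and the replacement of $29$ by $33$ in $\mathcal L$.*

### 4.2 Discussion

**Remark 4.5 (Which Kind of Heterogeneity Hurts?).** Unequal counts alone do not explain the bound. On our instances, freezing the counts of any one round makes $\Delta_t/\eta_l$ the gradient of a fixed $L$-smooth, $\mu/2$-strongly convex function (Lemma D.2). Nesterov's method then needs $O(\sqrt\kappa\log(\kappa/\varepsilon))$ rounds.

Bounded staleness also behaves differently. With delays at most $\tau$, the server can hold each model for $\tau+1$ rounds and keep the $\sqrt\kappa$ dependence (Arjevani, Shamir, and Srebro 2020). Changing *which* clients do *how much* work changes the exponent of $\kappa$.

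**Remark 4.6 (Why Can a Cleverer Server Not Do Better?).** A fixed smooth objective can reveal one coordinate per round along a chain of only about $\sqrt\kappa$ equally important coordinates. We lengthen the chain by coupling averages over blocks of coordinates. These couplings would reveal whole blocks, so the changing counts must cancel their effect.

Each coupling uses a smoothed $\ell_1$ norm, whose partial derivatives are bounded. A small reweighting therefore cancels most of its unwanted gradient, and a finer level of blocks cancels the remainder. The block length can be squared from one level to the next. Thus $O(\log\log\kappa)$ levels suffice, and each costs a constant factor.

## 5 Conclusion

When a fraction $p$ of the clients is unpredictable, server optimization can improve on $\kappa$ rounds by a factor of at most about $\min\{\sqrt\kappa,p^{-1/2}\}$. Nesterov server momentum attains this factor when local drift is small.

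The result has limits. The lower bound concerns deterministic servers, large populations, and worst-case schedules. Its logarithmic factor is large, so it is an asymptotic statement. The upper bound assumes exact gradients and a shared minimizer, and we have not shown that its term $\delta^2\kappa$ is necessary.

---

# Appendix

## A Organization of Appendix

Section B discusses related work. Section C proves Theorem 3.1, Section D proves Theorem 4.1, and Section E proves Proposition 4.4.

## B Related Work

### B.1 Server Momentum and Acceleration

Charles and Konečný (2021) describe FedAvg on quadratics through a surrogate loss. Charles and Rush (2022) extend this view to conservative update maps and show that conservativeness can fail. Our hard clients have conservative updates for every count, so our obstruction is different from theirs.

Khaled et al. (2025) accelerate the outer loop for identically distributed clients. Gürbüzbalaban et al. (2026) obtain acceleration from generalized momentum under a fixed gradient delay.

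### B.2 Heterogeneous Local Computing and Flexible Participation

Normalization by the local count is due to Wang et al. (2020). Yang et al. (2022) and Sun et al. (2024) let clients choose their counts and their participation. Tyurin (2025) obtains tight time complexities under arbitrary computation speeds, with access to individual workers' gradients.

Under interpolation with independent minibatches of size $b$, Woodworth and Srebro (2021) obtain the order $\sqrt\kappa+\kappa/b$. The penalty there vanishes as the batch grows. Ours persists for arbitrarily many clients.

### B.3 Inexact Oracles and Proof Techniques

The closest impossibility result is that of Devolder, Glineur, and Nesterov (2014), who show that fast methods must accumulate the errors of a general inexact oracle. Our adversary can only rescale gradients of fixed smooth functions. Lessard, Recht, and Packard (2016) and Cyrus et al. (2018) study the trade-off between speed and robustness for fixed-coefficient methods.

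We use the resisting oracle of Nemirovski and Yudin (1983), in the zero-chain form of Carmon et al. (2020). We also use Moreau's decomposition for cones and the classical refinement identity for hat functions. The sequence $z_t$ in Section C is the auxiliary sequence of Sun et al. (2024). To our knowledge, the multilevel cancellation in Lemma D.1 is new.

## C Proof of Theorem 3.1

Translate so that $x^*=0$ and $f_i(0)=0$. Smoothness and convexity give
$$\|\nabla f_i(x)\|^2\le2Lf_i(x),\qquad \langle\nabla f_i(x),x\rangle\ge f_i(x)+\tfrac1{2L}\|\nabla f_i(x)\|^2. \tag{1}$$
With Young's inequality they also give, for every $c>0$,
$$f_i(y')\le(1+c)f_i(y)+\tfrac L2\big(1+\tfrac1c\big)\|y'-y\|^2. \tag{2}$$

Note that $\theta\le1/2$. Put $\alpha=1/(640L)$ and
$$G_t=\Delta_t/\eta_l,\qquad v_t=-\eta d_t,\qquad y_t=x_t-\beta v_t,\qquad z_t=x_t+\tfrac{\beta^2}{\theta}v_t .$$
Fix a round, drop the index $t$, and use a prime for $t+1$. FedGM reads
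$$v'=\beta v-\alpha G,\qquad y'=x-\alpha G=y+v',\qquad z'=z-\tfrac\alpha\theta G=x+\tfrac\beta\theta v'-\alpha G. \tag{3}$$
Write $W=L\|y'-x\|^2=L\alpha^2\|G\|^2$ and $E=\langle G,x\rangle$.

**Bounding one message.** For client $i$, let $g=\Delta_t^i/\eta_l$ and $e=\langle g,x\rangle$. If the client takes $k\ge1$ steps, $g$ is the average of its $k$ gradients. By (1) and $\eta_lL\le1$,
$$\|x^j\|^2-\|x^{j+1}\|^2\ge2\eta_lf_i(x^j).$$
Also $\|x\|^2-\|x^k\|^2\le2k\eta_le$. Hence $e\ge\frac1k\sum_{j<k}f_i(x^j)\ge\|g\|^2/(2L)$. With $r=\theta/40$, it follows that
$$|\langle g,v'\rangle|\le re+\tfrac L{2r}\|v'\|^2. \tag{4}$$
This inequality and $e\ge0$ also hold for $k=0$.

Now let the client be regular. Gradient steps are nonexpansive, so gradient norms do not increase along the local path. For $j<K$ we obtain
$$f_i(x^j)\ge f_i(x)-j\eta_l\|\nabla f_i(x)\|^2\ge(1-2\delta)f_i(x),\qquad L\|x^j-x\|^2\le2\delta^2f_i(x).$$
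Consequently, using (2) with $c=1$ for the second inequality,
$$f_i(x)\le\tfrac43e,\qquad f_i(y')\le\tfrac83e+W. \tag{5}$$
Smoothness and convexity at $x^j$ give
$$f_i(y')-f_i(y)\le\langle\nabla f_i(x^j),v'\rangle+\tfrac L2\|y'-x^j\|^2 .$$
Averaging over $j<K$ yields
$$f_i(y')-f_i(y)\le\langle g,v'\rangle+W+3\delta^2e. \tag{6}$$

**Bounding the weighted losses.** Define $s_{0,i}=1$ and
$$s_{t+1,i}=(1-r)s_{t,i}+r\,\mathbf 1\{K_{t,i}=K\}.$$
By induction, $s_{t,i}\in[0,1]$ and $\frac1n\sum_i(1-s_{t,i})\le p$. Write $s,s'$ for the current and next weight of client $i$.

For a regular client, $(1+\frac r2)s'\le s+\frac32r$. So (4)–(6) give
$$(1+\tfrac r2)s'f_i(y')\le sf_i(y)+\langle g,v'\rangle+(5r+3\delta^2)e+2W+(1-s)\tfrac L{2r}\|v'\|^2 .$$
For an irregular client, $(1+\frac r2)s'\le(1-\frac r2)s$. Apply (2) with $c=r/2$, and then (4):
$$(1+\tfrac r2)s'f_i(y')\le sf_i(y)+\tfrac Lr\|v'\|^2\le sf_i(y)+\langle g,v'\rangle+re+\tfrac{3L}{2r}\|v'\|^2 .$$
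Averaging over clients, with $S_t=\frac1n\sum_is_{t,i}f_i(y_t)$,
$$(1+\tfrac r2)S'\le S+\langle G,v'\rangle+(5r+3\delta^2)E+2W+\tfrac{2pL}r\|v'\|^2. \tag{7}$$

**Merging the pieces.** Let $V=\frac{\theta^2}{2\alpha}\|z\|^2+\frac{\beta^2}{2\alpha}\|v\|^2$. Expanding (3), with $\beta v=v'+\alpha G$, gives
$$V'-V=-\theta E-(1+\beta)\langle G,v'\rangle-\alpha\beta\|G\|^2-\tfrac{1-\beta^2}{2\alpha}\|v'\|^2. \tag{8}$$
Put $\Psi=V+(1+\beta)S$, and add $1+\beta$ times (7) to (8). The inner products cancel. Our parameters satisfy
$$10r+6\delta^2\le\tfrac\theta2,\qquad \alpha\beta-4L\alpha^2\ge\tfrac\alpha4,\qquad \tfrac{4pL}r\le\tfrac\theta{4\alpha},\qquad 1-\beta^2\ge\theta .$$
At least three quarters of the clients are regular, so (5) and strong convexity give $E\ge\frac\mu4\|x\|^2$. Therefore
$$\Psi-\Psi'\ge\tfrac{\theta\mu}8\|x\|^2+\tfrac\theta{4\alpha}\|v'\|^2+\tfrac\alpha4\|G\|^2+\tfrac\theta{80}(1+\beta)S' .$$
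The last expression for $z'$ in (3) gives
$$\Psi'\le\tfrac{3\theta^2}{2\alpha}\|x\|^2+\tfrac2\alpha\|v'\|^2+\alpha\|G\|^2+(1+\beta)S' .$$
Compare the two displays term by term. Since $\theta^2\kappa\ge1$, the smallest ratio is $\mu\alpha/(12\theta)=1/(7680\,\theta\kappa)$. Thus
$$\Big(1+\frac1{7680\,\theta\kappa}\Big)\Psi'\le\Psi .$$
Finally, $\|x_T\|^2\le4\alpha\theta^{-2}\Psi_T$ and $\Psi_0\le(\frac{\theta^2}{2\alpha}+L)\|x_0\|^2$. The resulting prefactor is $2+4\alpha L\theta^{-2}\le\theta^{-2}\le\kappa$. ∎

## D Proof of Theorem 4.1

Call a function *admissible* if it is nonnegative, convex, and positively homogeneous of degree two.

### D.1 A Chain Maintained by Reweighting

**Lemma D.1.** *Let $0<\rho\le1$, $B=7/\rho$, and $\Lambda=8B^4$. For integers $M,q\ge1$, put $N=2^qM$ and $D=\lceil\log_2(q+1)\rceil$. There are a finite set $\Omega$, masses $\lambda_\omega>0$ of total $|\lambda|\le3$, and admissible functions $Q,\psi_\omega$ on $\mathbb R^N$ with these properties.*

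*(a) $Q$ is $4M$-smooth, and every $\psi_\omega$ is $80B^2/M$-smooth.*

*(b) Suppose $0\le\zeta\le\Lambda^{-D-1}$, $0\le k\le N/2$, and $u_j=1$ for all $j>k$. Then there are $w_\omega\in[-1,1]$ for which*
$$\frac\zeta Nu+\nabla Q(u)+\sum_\omega\lambda_\omega(1+\rho w_\omega)\nabla\psi_\omega(u) \tag{9}$$
*vanishes in every coordinate $j>k+1$.*

*Proof.* **Blocks and links.** For $0\le\ell\le D$ let $M_\ell=M\min\{2^{2^\ell-1},2^q\}$. Then $M_0=M$ and $M_D=N$. For $\ell\ge1$, the ratio $r_\ell=M_\ell/M_{\ell-1}$ is an integer with
$$2\le r_\ell\le2M_{\ell-1}/M. \tag{10}$$

Extend $u$ by $u_j=0$ for $j\le0$, and put $y_i(u)=u_{i+1}-u_i$ for $i<N$. Let $U_{\ell,b}$ be the mean of $u$ over the block $((b-1)M_\ell,bM_\ell]$. The *links* of level $\ell$ are the linear functionals
$$v_{\ell,b}(u)=U_{\ell,b+1}-U_{\ell,b},\qquad 0\le b<N/M_\ell .$$
Set $v_{\ell,b}=0$ for $b<0$. Telescoping gives
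$$v_{\ell,b}=\sum_{|j|<r_\ell}\Big(1-\frac{|j|}{r_\ell}\Big)v_{\ell-1,\,br_\ell+j},\qquad v_{0,b}=\sum_{|j|<M}\Big(1-\frac{|j|}M\Big)y_{bM+j}. \tag{11}$$

The $2r_\ell-1$ functionals in the first sum are the *children* of $v=v_{\ell,b}$. Write $\mathbf v(u)$ for the vector of their values. By (11), $|v(u)|\le\|\mathbf v(u)\|_1$. Each link has at most two parents. Links of the same level and the same parity of $b$ have disjoint sets of children.

**The functions.** On $\mathbb R^s$ define the norm
$$\Phi(z)=\max\big\{\langle g,z\rangle:\ \|g\|_\infty^2+\|g\|^2/s\le2\big\}.$$
Taking $g=\operatorname{sign}z$ shows $\Phi\ge\|\cdot\|_1$. The conjugate of $\frac12\Phi^2$ is $\frac14(\|g\|_\infty^2+\|g\|^2/s)$, which is $\frac1{2s}$-strongly convex. So $\frac12\Phi^2$ is $2s$-smooth, and $\Phi$ is differentiable away from $0$. With the convention $\nabla\Phi(0)=0$,
$$\|\nabla\Phi\|_\infty\le\sqrt2,\qquad \|\nabla\Phi\|\le\sqrt s,\qquad z_c=0\ \Rightarrow\ \partial_c\Phi(z)=0. \tag{12}$$
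The two bounds hold for every feasible $g$. The last property holds because $\Phi$ is even in each coordinate.

For a link $v$ of level $\ell\ge1$ and signs $\xi\in\{\pm1\}^{2r_\ell-1}$, $\xi_*\in\{\pm1\}$, let
$$R_{v,\xi,\xi_*}(u)=\Big(\Phi(\mathbf v(u))+B\langle\xi,\mathbf v(u)\rangle+\xi_*\,v(u)/B\Big)_+ .$$
A type $\omega\in\Omega$ consists of a level $\ell$, a parity, and, if $\ell\ge1$, signs $(\xi,\xi_*)$. Summing over the links of that level and parity, define
$$\psi_\omega=\tfrac12\sum_vR_{v,\xi,\xi_*}^2\quad(\ell\ge1),\qquad \psi_\omega=\tfrac12\sum_vv^2\quad(\ell=0).$$
Each pair of level and parity receives mass $\Lambda^{-\ell}$, divided equally among its sign choices. Thus $|\lambda|\le3$. Finally, let
$$Q=\tfrac M2\sum_iy_i^2-\tfrac12\sum_bv_{0,b}^2 .$$

Each $R$ is nonnegative, convex, and positively homogeneous, so each $\psi_\omega$ is admissible. Cauchy–Schwarz in (11) gives $\sum_bv_{0,b}^2\le M\sum_iy_i^2$. Hence $Q$ is a positive semidefinite quadratic form, and it is $4M$-smooth.

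**Bounding the smoothness.** As a function of $z=\mathbf v(u)\in\mathbb R^s$, we have $R=(\Phi(z)+\langle a,z\rangle)_+$ with $\|a\|_\infty\le B+1/B$. Thus $R\le2B\Phi$, the function $R$ is $2B\sqrt s$-Lipschitz, and $\|\nabla\Phi+a\|\le2B\sqrt s$.

Since $\Phi\nabla\Phi$ is $2s$-Lipschitz and $\Phi$ is $\sqrt s$-Lipschitz,
$$\Phi(z)\,\|\nabla\Phi(z)-\nabla\Phi(z')\|\le3s\|z-z'\|.$$
It follows that $\nabla(\frac12R^2)=R(\nabla\Phi+a)$ has Lipschitz constant at most $(6B+4B^2)s\le5B^2s$.

At every level, $\sum_bv_{\ell,b}(u)^2\le4\|u\|^2/M_\ell$. This proves (a) at level $0$. For $\ell\ge1$, the terms of $\psi_\omega$ use disjoint children and $s\le2r_\ell$. By (10), the smoothness constant is at most $40B^2r_\ell/M_{\ell-1}\le80B^2/M$.

**Reducing (b) to an inequality.** Let $h$ be any vector with $h_j=0$ for $j\le k+1$. We will prove
$$\Big\langle\frac\zeta Nu+\nabla Q(u)+\sum_\omega\lambda_\omega\nabla\psi_\omega(u),\,h\Big\rangle\le\rho\,\mathcal A,\qquad \mathcal A\triangleq\sum_\omega\lambda_\omega|\langle\nabla\psi_\omega(u),h\rangle|. \tag{13}$$
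This implies (b). Indeed, as $w$ ranges over the cube, the projections of (9) onto the coordinates $j>k+1$ form a compact convex set. If that set missed $0$, a strictly separating vector $h$ would violate (13).

We have $y_i(u)=0$ for $i\ge k+1$, and $y_i(h)=0$ for $i\le k$. The function $Q$ and the level-$0$ functions sum to $\frac M2\sum_iy_i^2$. Together they therefore contribute zero to the left side of (13).

The link $v_{\ell,b}$ and its children depend only on the $y_i$ with $(b-1)M_\ell<i<(b+1)M_\ell$. Call the link *critical* if this interval contains both $k$ and $k+1$. A noncritical link and its children vanish either all on $u$ or all on $h$. Each level has at most one critical link of each parity.

For a link $v$ of level $\ell\ge1$, the derivative of $\frac12R^2$ at $u$ in direction $h$ is $RX$, where
$$X=\langle\nabla\Phi(\mathbf v(u)),\mathbf v(h)\rangle+B\langle\xi,\mathbf v(h)\rangle+\xi_*\,v(h)/B .$$
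With expectation over uniform signs, put
$$m_v=\mathbb E[RX],\qquad A_v=\mathbb E[R|X|],\qquad \bar R=\mathbb E R .$$
For every link put $P_v=|v(u)v(h)|$, and at level $0$ put $A_v=P_v$. Each $\psi_\omega$ has at most one term with a nonzero derivative in direction $h$. Therefore
$$\mathcal A=\sum_{\ell=0}^D\Lambda^{-\ell}\sum_{v\text{ of level }\ell}A_v. \tag{14}$$

**Flipping one sign.** Suppose a sign $\sigma$ has coefficient $\alpha$ inside $R$ and coefficient $\alpha'$ in $X$. Conditional on the other signs, $|R_+-R_-|\le2|\alpha|$ and $|X_+|+|X_-|\ge2|\alpha'|$. Hence
$$\tfrac12\big(R_+|X_+|+R_-|X_-|\big)\ge\min(R_+,R_-)\,|\alpha'|\ge\big(\tfrac12(R_++R_-)-|\alpha|\big)|\alpha'| .$$
Taking expectations,
$$|\mathbb E[R\sigma]|\le|\alpha|,\qquad A_v\ge(\bar R-|\alpha|)\,|\alpha'|. \tag{15}$$

Jensen's inequality gives $\bar R\ge\Phi(\mathbf v(u))\ge|v(u)|$. Applying (15) to $\xi_*$ therefore yields
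$$P_v\le\Phi(\mathbf v(u))\,|v(h)|\le2BA_v. \tag{16}$$
The outer inequality also holds at level $0$. Applying (15) to the sign of a child $c$ yields
$$\bar R\,|c(h)|\le A_v/B+BP_c. \tag{17}$$

**Bounding $m_v$.** By (12), only critical children contribute to the first term of $X$, and there are at most two of them. Using the first part of (15), and then (16) and (17),
$$\begin{aligned}
m_v&\le\sqrt2\sum_{c\text{ critical}}\bar R\,|c(h)|+B^2\sum_cP_c+\frac{P_v}{B^2}\\
&\le\frac{2\sqrt2+2}BA_v+(\sqrt2B+B^2)\sum_cP_c\ \le\ \frac5BA_v+4B^3\sum_cA_c ,
\end{aligned}$$
where $c$ ranges over the children of $v$. Multiply by $\Lambda^{-\ell}$ and sum. Since each link has at most two parents, (14) gives
$$\sum_{\ell\ge1}\Lambda^{-\ell}\sum_vm_v\le\Big(\frac5B+\frac{8B^3}\Lambda\Big)\mathcal A=\frac6B\mathcal A. \tag{18}$$

**Bounding the $\zeta$ term.** The only link $v$ of level $D$ is the mean of all $N$ coordinates. Since $u=1$ on the support of $h$, we have $\langle u,h\rangle/N=v(h)$.

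The values of its children on $u$ sum to the mean of the last block of level $D-1$. That block lies in $(N/2,N]$, so the sum is $1$, and $\Phi(\mathbf v(u))\ge1$. By (16) and (14),
$$\frac\zeta N\langle u,h\rangle\le2B\zeta A_v\le2B\zeta\Lambda^D\mathcal A\le\frac{\mathcal A}B .$$
Adding this to (18) bounds the left side of (13) by $7\mathcal A/B=\rho\mathcal A$. ∎

### D.2 Clients Whose Local Steps Act as Weights

For $k\ge1$ define
$$a_k=\int_0^\mu(1-\eta_ls)^{k-1}ds,\qquad b_k=\int_\mu^L(1-\eta_ls)^{k-1}ds,$$
and let $a_0=b_0=0$. Write $\Pi_C$ for the projection onto $C$.

**Lemma D.2.** *For a closed convex cone $C$, the loss*
$$f_C(x)=\tfrac\mu2\|x-x^*\|^2+\tfrac{L-\mu}2\|\Pi_C(x-x^*)\|^2$$
*is $L$-smooth, $\mu$-strongly convex, and minimized at $x^*$. Its message after $k$ steps from $x$, divided by $\eta_l$, is*
$$a_k(x-x^*)+b_k\Pi_C(x-x^*).$$

*Proof.* The function $\frac12\|\Pi_Cz\|^2$ is half the squared distance to the polar cone $C^\circ$. It is convex, with $1$-Lipschitz gradient $\Pi_Cz$.

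By Moreau's theorem, $x-x^*=z_1+z_2$ uniquely with $z_1\in C$, $z_2\in C^\circ$, and $z_1\perp z_2$. Here $z_1=\Pi_C(x-x^*)$. A gradient step maps this vector to $(1-\eta_lL)z_1+(1-\eta_l\mu)z_2$. Both coefficients are nonnegative, so this is again a Moreau decomposition. Iterating proves the formula. ∎

**Lemma D.3.** *If $\psi$ is admissible and $1$-smooth on $\mathbb R^N$, there is a closed convex cone $C\subset\mathbb R^N\times\mathbb R$ such that the first component of $\Pi_C(u,0)$ is $\nabla\psi(u)$ for every $u$.*

*Proof.* The conjugate $\psi^*$ is $1$-strongly convex, and $\psi\le\frac12\|\cdot\|^2$. So $2\psi^*-\|\cdot\|^2$ is closed, convex, nonnegative, and positively homogeneous of degree two. It may take the value $+\infty$.

Its square root $\varphi$ is nonnegative and positively homogeneous, with closed convex sublevel sets. Hence $C=\operatorname{epi}\varphi$ is a closed convex cone. Projecting $(u,0)$ onto $C$ amounts to minimizing
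$$\tfrac12\|g-u\|^2+\tfrac12\varphi(g)^2=\tfrac12\|u\|^2-\langle g,u\rangle+\psi^*(g),$$
whose minimizer is $g=\nabla\psi(u)$. ∎

Given orthonormal $e_0,\dots,e_N\in\mathbb R^d$, let $\mathsf E$ be the matrix with columns $e_1,\dots,e_N$. A **pair carrying $\psi$** consists of two clients as in Lemma D.2. Their cones are the images of $C$ under $(g,s)\mapsto\mathsf Eg\pm se_0$. If $x-x^*\perp e_0$, their two projections sum to $2\mathsf E\nabla\psi(u)$, where $u=\mathsf E^\top(x-x^*)$.

### D.3 Completing the Proof

**The $\sqrt\kappa$ term.** We use the following classical bound (Nemirovski and Yudin 1983; Nemirovski 1992). There is a universal $c_0>0$ such that, for $\kappa\ge4$ and $d\ge2\kappa$, no deterministic method using at most $c_0\sqrt\kappa$ gradients can guarantee a squared distance below half its initial value on all quadratics with spectrum in $[\mu,L/2]$.

Let all clients be regular and share a quadratic with Hessian $H$. Then $\Delta_t/\eta_l=\phi(H)(x_t-x^*)$, where $\phi(s)=\int_0^s(1-\eta_ls')^{K-1}ds'$. Since $\phi(\mu)\le\mu$ and $\phi(L)\ge7L/8$, every symmetric matrix with spectrum in $[\mu,L/2]$ arises as $\phi(H)$. This covers $T\le c_0\sqrt\kappa$.

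**Parameters.** Put
$$\bar b=\frac{b_K+b_{K'}}2,\qquad \rho=\frac{|b_K-b_{K'}|}{b_K+b_{K'}},$$
so that $\{b_K,b_{K'}\}=\{\bar b(1\pm\rho)\}$. By Assumption 3, $(1-\eta_ls)^{k-1}\ge7/8$ for $1\le k\le K$ and $0\le s\le L$. Thus $b_K\ge L/2$ and $\bar b\ge L/4$.

If $K'=0$, then $\rho=1$. Otherwise, integrating over $[L/2,L]$ gives $|b_K-b_{K'}|\ge\frac7{16}L(1-e^{-\chi/2})$, while $b_K+b_{K'}\le2L$. In both cases $\rho\ge\chi/12$.

Take $B$ and $\Lambda$ as in Lemma D.1, and set
$$M=\lceil p^{-1/2}\rceil,\qquad \Gamma=\frac{\sqrt p\,L}{4000B^2},\qquad D_0=\lceil\log_2\log_2(2\kappa)\rceil,\qquad N_0=\frac{\Gamma}{\mu\Lambda^{D_0+1}} .$$
We have $4000B^2\le\Lambda^2$, $2^{D_0+3}\le16\log_2(2\kappa)$, and $\log_2\Lambda\le29+4\log_2(1/\chi)$. Therefore
$$N_0\ge\sqrt p\,\kappa/\mathcal L .$$

If $N_0<2M$, then $N_0^2<2M\Gamma/\mu\le\kappa$, and the classical bound already proves the theorem. Otherwise choose $q\ge1$ with $N=2^qM\in(N_0/2,N_0]$. Then $D\le D_0$. It remains to treat $1\le T\le N/2$.

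Let $J=\lfloor pn/2\rfloor$. From $2\le N\le\sqrt p\,\kappa/4000$, $n\ge\kappa^2$, and $p\le1/4$, we get
$$J\ge pn/4\ge2(NT+1),\qquad n-4J\ge n/2 .$$
Exactly $2J$ clients will use $K'$ in each round. Define
$$\bar a=\frac{(n-2J)a_K+2Ja_{K'}}n\le\mu,\qquad \zeta=\frac{\bar aN}\Gamma\le\Lambda^{-D-1}.$$

**Constructing the transcript.** Assume $x_0=0$. We choose the vectors $e_j$ as the server runs, and we will set $x^*=-\sum_{j=1}^Ne_j$.

After seeing $x_t$, choose a unit vector $e_{t+1}$ orthogonal to $x_0,\dots,x_t$ and $e_1,\dots,e_t$. All later basis vectors will also be orthogonal to $x_t$. So $u_t=\mathsf E^\top(x_t-x^*)$ is already determined, and its coordinates beyond the first $t$ equal $1$.

Apply Lemma D.1 with $k=t$ to obtain weights $w_{t,\omega}$. Answer with
$$\frac{\Delta_t}{\eta_l}=\bar a(x_t-x^*)+\Gamma\,\mathsf E\Big[\nabla Q(u_t)+\sum_\omega\lambda_\omega(1+\rho w_{t,\omega})\nabla\psi_\omega(u_t)\Big]. \tag{19}$$
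This equals $\bar a(x_t-\mathsf E\mathsf E^\top x_t)$ plus $\Gamma\mathsf E$ times the vector (9). It therefore depends only on $x_t$ and $e_1,\dots,e_{t+1}$, so the procedure is well defined.

After the server outputs $x_T$, complete the orthonormal family with $e_0,e_{T+1},\dots,e_N$, all orthogonal to $x_0,\dots,x_T$. This is possible because $d\ge2\kappa\ge N+T+1$. Then
$$\|x_T-x^*\|^2\ge N-T\ge\tfrac12\|x_0-x^*\|^2 .$$

**Realizing the transcript with $n$ clients.** Draw $\omega$ with probability $\lambda_\omega/|\lambda|$. Then draw $\sigma\in\{\pm1\}^T$ with $\mathbb E[\sigma_t\mid\omega]=w_{t,\omega}$. Consider
$$V(\omega,\sigma)=\big((1+\rho\sigma_t)\nabla\psi_\omega(u_t)\big)_{t<T}\in\mathbb R^{NT}.$$
By Carathéodory's theorem, $\mathbb EV$ is a convex combination of at most $NT+1$ values of $V$, with coefficients $\pi_j>0$.

Give the $j$th value $n_j=\lceil\pi_jJ/2\rceil$ *slots*, each with scale $s=\pi_jJ/(2n_j)\le1$. This uses at most $J/2+NT+1\le J$ slots. Add slots of scale zero until there are $J$. Then
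$$\sum_{\text{slots}}s\,V(\omega,\sigma)=\frac J2\,\mathbb EV. \tag{20}$$

Set
$$\gamma=\frac{\Gamma|\lambda|n}{J\bar b}\le\frac{48\Gamma}{pL},\qquad \gamma'=\frac{\Gamma n}{(n-4J)b_K}\le\frac{4\Gamma}L .$$
By Lemma D.1(a) and $1\le M\sqrt p\le2$, the functions $\gamma s\psi_\omega$ and $\gamma'Q$ are $1$-smooth. Assign the clients as follows.

- Each slot has a pair carrying $\gamma s\psi_\omega$. In round $t$, both of its clients use the count $k\in\{K,K'\}$ with $b_k=\bar b(1+\rho\sigma_t)$.
- Each slot also has two clients with cone $\{0\}$. They use the other count.
- The remaining $n-4J$ clients form pairs carrying $\gamma'Q$. They are always regular.

Exactly $2J\le pn$ clients are irregular in every round. By Lemmas D.2 and D.3, their aggregate at $x_t$, divided by $\eta_l$, is
$$\bar a(x_t-x^*)+\frac{n-4J}nb_K\gamma'\,\mathsf E\nabla Q(u_t)+\frac{2\bar b\gamma}n\,\mathsf E\sum_{\text{slots}}s(1+\rho\sigma_t)\nabla\psi_\omega(u_t).$$
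By (20), this is (19). The server is deterministic, so on this instance it reproduces the transcript and outputs $x_T$. The theorem follows with $c=\frac12\min\{c_0,\frac14\}$. ∎

## E Proof of Proposition 4.4

The classical part has no irregular clients and is unchanged. In the other part, the counts must now be announced while the transcript is constructed.

Apply Lemma D.1 with $\rho/2$, so that $B=14/\rho$ and (19) holds with $|w_{t,\omega}|\le1/2$. This adds $4$ to $\log_2\Lambda$. Take $\Gamma=\sqrt pL/(8000B^2)$.

Before the interaction, apply the slot rounding of Section D.3 to the distribution of $\omega$ alone, using $J_0=2|\Omega|$ slots. Put $A=8T$. Replace each slot by $A^T$ copies, labeled by $(j_0,\dots,j_{T-1})\in\{1,\dots,A\}^T$. Let $J=J_0A^T$, and choose an even $n\ge\kappa^2$ with $\lfloor pn/2\rfloor=J$, enlarging $J_0$ if necessary.

In round $t$, write $\pi=(1+w_{t,\omega})/2\in[\frac14,\frac34]$. A copy of type $\omega$ takes $\sigma_t=1$ if $j_t\le\lceil A\pi\rceil$, and $\sigma_t=-1$ otherwise. This determines every count, and we reveal them all.

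After the interaction, multiply the scale of each copy by $\frac12\prod_{t<T}c_t$, where
$$c_t=\frac{A\pi}{\lceil A\pi\rceil}\ \text{ if }\sigma_t=1,\qquad c_t=\frac{A(1-\pi)}{A-\lceil A\pi\rceil}\ \text{ if }\sigma_t=-1 .$$
Each $c_t$ is at most $(1-4/A)^{-1}$, so their product is at most $2$. All scales therefore stay in $[0,1]$.

The transcript is now fixed. For each type and a uniform label, the pairs $(c_t,\sigma_t)$ are independent across $t$, with $\mathbb Ec_t=1$ and $\mathbb E[c_t\sigma_t]=w_{t,\omega}$. Thus (20) holds with $J/4$ in place of $J/2$. Doubling $\gamma$ restores (19), and the smaller $\Gamma$ preserves $1$-smoothness. ∎

## References

- Arjevani, Y.; Shamir, O.; and Srebro, N. 2020. A Tight Convergence Analysis for Stochastic Gradient Descent with Delayed Updates. *ALT*.
- Carmon, Y.; Duchi, J.; Hinder, O.; and Sidford, A. 2020. Lower Bounds for Finding Stationary Points I. *Mathematical Programming*.
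- Charles, Z.; and Konečný, J. 2021. Convergence and Accuracy Trade-Offs in Federated Learning and Meta-Learning. *AISTATS*.
- Charles, Z.; and Rush, K. 2022. Iterated Vector Fields and Conservatism, with Applications to Federated Learning. *ALT*.
- Cyrus, S.; Hu, B.; Van Scoy, B.; and Lessard, L. 2018. A Robust Accelerated Optimization Algorithm for Strongly Convex Functions. *ACC*.
- Devolder, O.; Glineur, F.; and Nesterov, Y. 2014. First-Order Methods of Smooth Convex Optimization with Inexact Oracle. *Mathematical Programming*.
- Gürbüzbalaban, M.; Rafi, M. H.; Aybat, N. S.; and Bajwa, W. U. 2026. DREAM: Delay-Resistant Acceleration with Momentum. arXiv:2610.37444.
- Hsu, T.-M. H.; Qi, H.; and Brown, M. 2019. Measuring the Effects of Non-Identical Data Distribution for Federated Visual Classification. arXiv:1909.06335.
- Khaled, A.; Kale, S.; Douillard, A.; Jin, C.; Fergus, R.; and Zaheer, M. 2025. Understanding Outer Optimizers in Local SGD: Learning Rates, Momentum, and Acceleration. arXiv:2509.10439.
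- Lessard, L.; Recht, B.; and Packard, A. 2016. Analysis and Design of Optimization Algorithms via Integral Quadratic Constraints. *SIAM Journal on Optimization*.
- Ma, J.; and Yarats, D. 2019. Quasi-Hyperbolic Momentum and Adam for Deep Learning. *ICLR*.
- McMahan, H. B.; et al. 2017. Communication-Efficient Learning of Deep Networks from Decentralized Data. *AISTATS*.
- Nemirovski, A. 1992. Information-Based Complexity of Linear Operator Equations. *Journal of Complexity*.
- Nemirovski, A.; and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Reddi, S.; et al. 2021. Adaptive Federated Optimization. *ICLR*.
- Sun, J.; Wu, X.; Huang, H.; and Zhang, A. 2024. On the Role of Server Momentum in Federated Learning. *AAAI*. arXiv:2312.12670.
- Tyurin, A. 2025. Tight Time Complexities in Parallel Stochastic Optimization with Arbitrary Computation Dynamics. *ICLR*.
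- Wang, J.; Liu, Q.; Liang, H.; Joshi, G.; and Poor, H. V. 2020. Tackling the Objective Inconsistency Problem in Heterogeneous Federated Optimization. *NeurIPS*.
- Woodworth, B.; and Srebro, N. 2021. An Even More Optimal Stochastic Optimization Algorithm: Minibatching and Interpolation Learning. *NeurIPS*.
- Yang, H.; Zhang, X.; Khanduri, P.; and Liu, J. 2022. Anarchic Federated Learning. *ICML*.
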